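\documentclass[twoside,12pt]{article}
\usepackage{amssymb,amsmath}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{remark}[proposition]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.6em}{0.6em}\medskip}

\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{{\bf i}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\run}{\mathsf{run}}
\newcommand{\clk}{\mathsf{clk}}
\newcommand{\mem}{\mathsf{mem}}
\newcommand{\val}{\mathsf{val}}

\title{\bf P-Hardness and PSPACE-Hardness of the TCTF2R Completion Method with Exact Line Search on $2\times2\times n$ Tensors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ling, Yu, Qi and Xu proposed the TCTF2R algorithm for missing internet traffic data. Each of its sweeps splits into independent problems on Fourier slices, and they suggested this structure as a basis for parallel algorithms. We prove worst-case limits on such a speed-up. We use $2\times2\times n$ tensors with missing entries in one tube only, tubal rank one, exact line search, and any fixed nonnegative rational regularization parameters. The iteration starts from the zero-filled data and from any initial factor that satisfies a mild nondegeneracy condition. First, computing the result of $n$ sweeps to within an additive error of one is P-hard, for integer data of polynomial magnitude. Second, if the ridge parameter is positive, there are instances on which TCTF2R reaches the global minimizers to a specified accuracy in $n^2$ sweeps, while reaching that accuracy by any method is P-hard. Third, approximating the tensor that TCTF2R returns under its own stopping test is PSPACE-hard. The last two results use integer data of polynomial bit length. The proofs turn Fourier slices into gates, latches and timers, which are wired together by the pattern of missing entries.
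\end{abstract}

\section{Introduction}\label{Introd}

Internet traffic measurements form a third order tensor, indexed by time of day, day and origin-destination pair. Some measurements are usually lost. The number of pairs grows quadratically with the size of the network, so one would like a recovery method that runs in parallel over the third index.

The t-product of Kilmer and Martin \cite{KM11} is attractive for this purpose, because the discrete Fourier transform turns it into independent matrix products. Zhou et al.\ \cite{ZLLZ18} used it in the TCTF algorithm, a tensor version of the alternating scheme of \cite{WYZ12}. Ling, Yu, Qi and Xu \cite{LYQX20} added two temporal regularizers and a ridge term, and obtained the model
\begin{equation}\label{model}
\begin{array}{rl}
\min & \displaystyle f_0(\mathcal X,\mathcal Y,\mathcal W)=\frac12\|\mathcal X*\mathcal Y-\mathcal W\|_F^2+\frac\mu2\|\mathcal W\|_F^2\\[2mm]
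&\displaystyle\quad+\frac{\rho_1}2\|H\cdot{\rm unfold}(\mathcal X*\mathcal Y,1)\|_F^2+\frac{\rho_2}2\|K\cdot{\rm unfold}(\mathcal W,2)\|_F^2\\[2mm]
\text{s.t.}& P_\Omega(\mathcal W)=P_\Omega(\mathcal G).
\end{array}
\end{equation}
Here $\mathcal G$ is the data, $\Omega$ is the observed set, and $H$ and $K$ are first difference matrices. Their algorithm, TCTF2R, updates $\mathcal X$, $\mathcal Y$ and $\mathcal W$ in turn. We call one such round a \emph{sweep}. Each update separates over the slices, and \cite{LYQX20} leaves the design of faster parallel algorithms to future work. Separability makes one sweep fast. The question is whether the work of many sweeps can also be done in little parallel time.

Earlier results do not decide this question. Under incoherence and random sampling, variants of alternating minimization need only logarithmically many rounds \cite{JNS13,LAAW20}. Distributed completion codes, such as \cite{S19}, parallelize the work inside a round. Low-rank approximation with missing data is NP-hard already at rank one \cite{GG11}, but this concerns global optimization, and it says nothing about the cost of reproducing what a heuristic achieves. Lower bounds of the latter kind are known for other methods. Gaussian elimination with pivoting is P-complete \cite{V89}. Local search \cite{SY91}, the simplex method \cite{FS15}, the $k$-means method \cite{RW16} and online gradient descent \cite{CRW19} can solve PSPACE-complete problems. The $k$-means result is the closest to ours, since that method is also an alternating minimization. We know of no such result for alternating least squares in matrix or tensor completion.

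We obtain such bounds in the case that looks most favorable to parallel computation. The tensors have size $2\times2\times n$, the tubal rank is one, and only one tube has missing entries. A sweep then consists of two Fourier transforms and a constant number of operations per slice, so it has arithmetic depth $O(\log n)$. We fix any rational $\rho_1,\rho_2,\mu\ge0$, use exact line search, and start from the zero-filled data. The initial factor may be any tensor satisfying Definition \ref{regular}, which a Gaussian tensor does with probability $1-O(n^{-2})$. Our results are as follows.
\begin{enumerate}
\item Computing the $n$th iterate to within an additive error of one is P-hard, for integer data of magnitude $n^{O(1)}$ (Theorem \ref{ThA}). Unless ${\rm NC}={\rm P}$, polynomially many processors cannot do this in polylogarithmic time.
\item If $\mu>0$, changing the algorithm does not help. On a family of instances, TCTF2R comes within a specified distance of every global minimizer in $n^2$ sweeps, and coming that close by any method is P-hard (Theorem \ref{ThB}).
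\item Computing, to within an additive error of one, the tensor returned by TCTF2R under the stopping test of \cite{LYQX20} is PSPACE-hard (Theorem \ref{ThC}).
\end{enumerate}
The data in the last two results are integers of polynomial bit length. The first and third results include the unregularized TCTF iteration.

The idea is that a rank-one approximation of a nearly diagonal $2\times2$ matrix keeps the larger diagonal entry. A Fourier slice therefore acts as a switch, much as in iterative hard thresholding \cite{BD08}. The algorithm takes only one power step per sweep, so the switch has an adjustable delay. Restoring the observed entries couples the switches, and a union of twelve arithmetic progressions of missing entries realizes any signed graph of maximum degree six. Several ingredients are borrowed. Encoding a graph by residues modulo primes is in the spirit of Erd\H os and Evans \cite{EE89}. Geometric weights that give direction to a symmetric network, and clocks built inside such a network, are used for Hopfield nets in \cite{O96,SO03}. The one-way wire in Theorem \ref{ThA} is a standard gadget for threshold processes; see \cite{C09}.

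Section \ref{Prelim} collects notation and a lemma on power steps. Section \ref{Model} reformulates the algorithm and builds instances from graphs. The three lower bounds are proved in Section \ref{Lower}, and Section \ref{Concl} discusses their scope.

\section{Notation and preliminaries}\label{Prelim}

\subsection{Notations}

The frontal slices of a real tensor $\mathcal A$ are $A_s$, $s\in\Z_n$. With $\ii=\sqrt{-1}$ and $\omega=e^{2\pi\ii/n}$, its Fourier slices are
$$
\tilde A_k=\sum_s\omega^{ks}A_s,\qquad\text{so that}\qquad A_s=\frac1n\sum_k\omega^{-ks}\tilde A_k,\qquad \tilde A_{-k}=\overline{\tilde A_k}.
$$
The t-product $\mathcal Z=\mathcal X*\mathcal Y$ is defined by $\tilde Z_k=\tilde X_k\tilde Y_k$. For $S\subset\Z_n$, put $\hat S(k)=\sum_{s\in S}\omega^{ks}$.

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $e_1,e_2$ for the standard basis of $\mathbb C^2$. The symbol $O^*(c)$ denotes a quantity of modulus or norm at most $c$. Two tensors are \emph{within} $\delta$ if all corresponding entries differ by at most $\delta$. The \emph{slope} of a nonzero row or column vector $p$ with two entries is $t(p)=|p_2/p_1|$.

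\subsection{Complete problems}

NC is the class of problems solvable by uniform circuits of polynomial size and polylogarithmic depth. P-hardness refers to NC reductions, and PSPACE-hardness to polynomial-time reductions. We use the following known facts.
\begin{itemize}
\item Evaluating a topologically ordered monotone Boolean circuit with fan-in and fan-out at most two is P-complete \cite{GHR95}.
\item Deciding a sentence $\forall\alpha_1\exists\alpha_2\cdots\forall\alpha_{m-1}\exists\alpha_m\,\psi(\alpha)$, where $\psi$ is a Boolean formula, is PSPACE-complete \cite{SM73}.
\item A graph of maximum degree $c$ can be vertex-colored with $c+1$ colors in NC \cite{L86}. Applied to the line graph, this gives a proper edge coloring with $11$ colors when the maximum degree is six.
\item Iterated sums and products and division are in NC \cite{HAB02}. Hence, by power series, roots of unity and fixed square roots can be computed to polynomially many bits in NC.
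\end{itemize}

\subsection{Power steps with a nearly diagonal matrix}

Let $\eps=2^{-\Delta}\le10^{-12}$, where $\Delta$ is an integer, and put
$$
U(w)=\begin{bmatrix}1&\eps\\ \eps&w\end{bmatrix},\qquad
\mathcal C=\{p\in\mathbb C^2:\ p_1p_2\ne0,\ |\arg(p_2/p_1)|\le\pi/4\}.
$$

\begin{lemma}\label{power}
Let $d\in[-0.1,0.1]$, $\|E\|\le\eps/5$, $p\in\mathcal C$ and $p'=(U(1+d)+E)p$. Write $t=t(p)$ and $t'=t(p')$. Then the following statements hold.

(1) $p'\in\mathcal C$ and $\eps/4\le t'\le4/\eps$.

(2) $t'\le(1+d+3\eps)t+3\eps$.

(3) Let $\beta\ge20\sqrt\eps$. If $d\ge\beta$, then $t'\ge\min\{(1+\beta/2)t,\eps^{-1/2}\}$. If $d\le-\beta$, the same inequality holds for $1/t'$ and $1/t$.
\end{lemma}

\begin{proof}
Put $w=1+d$. For $E=0$ we have
$$
\bar p_1'p_2'=\eps|p_1|^2+\eps w|p_2|^2+w\bar p_1p_2+\eps^2p_1\bar p_2 ,
$$
whose real part exceeds the modulus of its imaginary part by at least $0.9\eps\|p\|^2$. The matrix $E$ changes this number by at most $\eps\|p\|^2/4$. Thus $p'\in\mathcal C$.

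The two terms of $p_1'=(1+E_{11})p_1+(\eps+E_{12})p_2$ make an acute angle in the complex plane, so $|p_1'|$ is at least the modulus of each. The same holds for $p_2'$. Therefore
\begin{equation}\label{slopes}
t'\ge\frac{\max\{(w-\eps)t,\eps/2\}}{1+\eps+2\eps t},\qquad
\frac1{t'}\ge\frac{\max\{(1-\eps)/t,\eps/2\}}{w+\eps+2\eps/t}.
\end{equation}
Separating the cases $t\le1$ and $t\ge1$ gives the bounds in (1), and the second inequality gives (2). If $d\ge\beta$ and $t\le\eps^{-1/2}$, then $t'/t\ge(1+\beta-\eps)/(1+3\sqrt\eps)\ge1+\beta/2$. For larger $t$ we get $t'\ge\eps^{-1/2}$, because $t/(1+\eps+2\eps t)$ is increasing. The case $d\le-\beta$ follows in the same way from $(1-\eps)/(1-\beta+3\sqrt\eps)\ge1+\beta/2$.
\end{proof}

\section{Tensor model with one incomplete tube and its reformulation}\label{Model}

\subsection{Model and algorithm}

The rational parameters $\rho_1,\rho_2,\mu\ge0$ are fixed from now on, and constants may depend on them. An \emph{instance} consists of $\mathcal G\in\mathbb R^{2\times2\times n}$ and $S\subset\Z_n$. The missing entries are $(2,2,s)$ for $s\in S$, and they are stored as zeros. In our instances the whole slice $G_s$ is zero for $s\in S$. The factors have sizes $2\times1\times n$ and $1\times2\times n$, and $H=K=[1,-1]$.

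Put $H_{\rho_1}=I+\rho_1H^\top H$. With exact line search along the directions of \cite{LYQX20}, each update minimizes $f_0$ over its block. As long as the factors are nonzero, a sweep is
\begin{equation}\label{sweep}
\begin{gathered}
\tilde X_k^{(l+1)}=\frac{H_{\rho_1}^{-1}\tilde W_k^{(l)}(\tilde Y_k^{(l)})^*}{\|\tilde Y_k^{(l)}\|^2},\qquad
\tilde Y_k^{(l+1)}=\frac{(\tilde X_k^{(l+1)})^*\tilde W_k^{(l)}}{(\tilde X_k^{(l+1)})^*H_{\rho_1}\tilde X_k^{(l+1)}},\\
(W_s^{(l+1)})_{22}=\frac{(\mathcal X^{(l+1)}*\mathcal Y^{(l+1)})_{22s}}{1+\mu+\rho_2}\quad(s\in S).
\end{gathered}
\end{equation}
The last formula uses $(G_s)_{21}=0$. All other entries of $\mathcal W^{(l+1)}$ are those of $\mathcal G$. In this paper TCTF2R means the iteration (\ref{sweep}), with the rank kept at one. The \emph{stopping test} of \cite{LYQX20} asks that the changes of $\tilde X$ and $\tilde Y$ in the $\infty$-norm, and of $\mathcal W$ in the Frobenius norm, be at most $10^{-6}$. We apply it only in Theorem \ref{ThC}.

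\begin{definition}\label{regular}
A start is regular if $\mathcal W^{(0)}=\mathcal G$ and the real tensor $\mathcal Y^{(0)}$ satisfies $\Lambda^{-1}\le t(\tilde Y_k^{(0)})\le\Lambda$ for all $k$, where $\Lambda=n^2$.
\end{definition}

For example, $\tilde Y_k^{(0)}=[1,1]$ is allowed. If $\mathcal Y^{(0)}$ has independent standard Gaussian entries, the condition fails with probability $O(n^{-2})$ at each of the at most two real frequencies, and $O(n^{-4})$ at each other frequency.

\subsection{Reformulation of a sweep}

Write $H_{\rho_1}^{-1}=Q^\top Q$ with $Q$ real and lower triangular. Then $\|Q\|=1$, $\|Q^{-1}\|^2=1+2\rho_1$, and $Qe_2=qe_2$ with $q^2=(1+\rho_1)/(1+2\rho_1)$. Put
$$
\gamma=\frac{q^2}{1+\mu+\rho_2}\in(0,1],\quad x_k=Q^{-\top}\tilde X_k,\quad y_k=\tilde Y_k,\quad M_k=Q\tilde W_k,\quad\zeta_k=(x_ky_k)_{22}.
$$
Expanding the squares gives
\begin{equation}\label{obj}
f_0=\frac1{2n}\sum_k\|x_ky_k-M_k\|_F^2+(\text{a function of }\mathcal W).
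\end{equation}

\begin{proposition}\label{reform}
In these variables, a sweep is given by
\begin{equation}\label{xy}
x_k^{(l+1)}=\frac{M_k^{(l)}(y_k^{(l)})^*}{\|y_k^{(l)}\|^2},\qquad
(y_k^{(l+1)})^*=\frac{(M_k^{(l)})^*x_k^{(l+1)}}{\|x_k^{(l+1)}\|^2},
\end{equation}
and for $l\ge1$ we have
\begin{equation}\label{feedback}
M_k^{(l)}=Q\tilde G_k+F_k^{(l)}e_2e_2^\top,\qquad F_k^{(l)}=\frac\gamma n\sum_j\hat S(k-j)\,\zeta_j^{(l)} .
\end{equation}
The map $\zeta\mapsto F$ is $\gamma$ times an orthogonal projection.
\end{proposition}

\begin{proof}
Substitution in (\ref{sweep}) gives (\ref{xy}). Since $(\tilde X_j\tilde Y_j)_{22}=q\zeta_j$, we have
\begin{equation}\label{entry}
(W_s)_{22}=\frac{q}{n(1+\mu+\rho_2)}\sum_j\omega^{-js}\zeta_j\qquad(s\in S).
\end{equation}
Transforming and using $Qe_2=qe_2$ gives (\ref{feedback}). Up to the factor $\gamma$, the map is restriction to $S$, written in the Fourier basis.
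\end{proof}

We call the two updates in (\ref{xy}) \emph{half-steps}. Note that
\begin{equation}\label{zeta}
\zeta_k^{(l+1)}=\frac{(xx^*M_k^{(l)})_{22}}{\|x\|^2},\qquad x=x_k^{(l+1)} .
\end{equation}
The \emph{reading} of a tensor $\mathcal W$ at the frequency $k$ is $1$ if ${\rm Im}\big((Q\tilde W_k)_{22}-(Q\tilde W_k)_{11}\big)>0$, and $0$ otherwise. Changing $\mathcal W$ within $\delta$ changes this linear form by at most $4n\delta$.

\subsection{Instances built from graphs}\label{Build}

Let $\Gamma$ be a simple graph with $N$ vertices, called \emph{units}, with maximum degree at most six and with edge signs $\sigma_{uv}=\pm1$. Color its edges properly with the colors $1,\dots,11$. To each unit $v$ attach a new vertex $v'$, its \emph{battery}, by an edge of color $12$ and sign $+1$. The battery will supply the $(2,2)$ entry of the slice of $v$. This entry is absent in the first sweep, which makes $v$ forget the initial factor.

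\medskip\noindent\textbf{The missing set.}
Let $P=\max\{N^2,P_0\}$, where $P_0$ is a sufficiently large constant. By the prime number theorem, there are distinct primes $p_1,\dots,p_{12}\in[P,1.01P]$. Put $p_0=14$ and $n=p_0p_1\cdots p_{12}$. By the Chinese remainder theorem, slices and frequencies can be written as tuples $s=(s_0,\dots,s_{12})$ and $k=(k_0,\dots,k_{12})$, so that $\omega^{ks}=\exp(2\pi\ii\sum_jk_js_j/p_j)$. Let
$$
S=\bigcup_{j=1}^{12}\{s:\ s_0=j,\ s_i=0\text{ for all }i\notin\{0,j\}\}.
$$
The union is disjoint, and hence
\begin{equation}\label{Shat}
\frac\gamma n\hat S(k)=\sum_{j\ge1:\ k_j=0}\kappa_j\quad\text{whenever }k_0=0,\qquad\text{where }\kappa_j=\frac{\gamma p_j}n .
\end{equation}
Put $g=\gamma P/n$ and $\kappa=\sum_{j=1}^{12}\kappa_j$. For large $P_0$,
$$
g\le\kappa_j\le1.01g,\qquad g\ge1/n,\qquad\kappa\le10^{-7},\qquad N\le n^{1/24}.
$$

\medskip\noindent\textbf{The frequencies.}
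For each color $j$, give distinct labels from $\{1,\dots,2N\}$ to the edges of color $j$ and to the vertices that meet no such edge. For a vertex of the second kind, let $k_j(v)$ be its label. For an edge $uv$ of color $j$, let $k_j(v)$ be its label and let $k_j(u)=\sigma_{uv}k_j(v)$. Put $k(v)=(0,k_1(v),\dots,k_{12}(v))$, for units and batteries alike.

Since $4N<P$, we have $k_j(v)\not\equiv-k_j(v)\pmod{p_j}$. Moreover, for $u\ne v$ and $\sigma=\pm1$,
\begin{equation}\label{adj}
k_j(v)\equiv\sigma k_j(u)\!\!\pmod{p_j}\quad\Longleftrightarrow\quad uv\text{ is an edge of color $j$ and sign }\sigma .
\end{equation}
In particular, the frequencies $\pm k(v)$ are distinct. All other frequencies are called \emph{passive}.

\medskip\noindent\textbf{The data.}
Choose $\eps=2^{-\Delta}\le n^{-3}$ and put $\eta=\eps/1000$. Give each unit an \emph{amplitude} $a_v>0$ and a real \emph{bias} $b_v$. For an edge $uv$ of $\Gamma$ with color $j$, put $J_{vu}=\sigma_{uv}\kappa_ja_u/a_v$. We require
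\begin{equation}\label{adm}
|b_v|+\sum_{u\sim v}|J_{vu}|\le1/20\qquad\text{for every unit }v,
\end{equation}
where $\sim$ is adjacency in $\Gamma$. Put $a_{v'}=a_v/\kappa_{12}$ and $h_v=(1-\kappa)(1+b_v)$. Let $a_{\min}$ and $a_{\max}$ be the extreme amplitudes of all units and batteries.

Define matrices $C_k$ that do not depend on $k_0$ by
$$
C_{k(v)}=\ii a_vU(0),\qquad C_{k(v')}=\ii a_{v'}h_ve_2e_2^\top,\qquad C_{-k}=\overline{C_k},
$$
and by $C_k=0$ for all remaining $(k_1,\dots,k_{12})$. Let $\chi_k=1$ if $C_k=0$, and $\chi_k=0$ otherwise. Put
$$
R=n^2a_{\max},\qquad A=\Big\lceil\frac{10n\Lambda R^2}{\eta a_{\min}}\Big\rceil,\qquad\lambda=\Big\lceil\frac{20n\Lambda}{\eta^2a_{\min}}\Big\rceil,
$$
$$
B_k=C_k+A\big(\chi_k+1-e^{-2\pi\ii k_0/14}\big)e_1e_1^\top .
$$
The coefficient of $e_1e_1^\top$ in the second term vanishes at the frequencies $\pm k(v)$, and has modulus at least $0.4A$ at every passive frequency.

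The tensor with Fourier slices $Q^{-1}B_k$ is real. It is supported on $s_0\in\{0,13\}$, so it vanishes on $S$. Multiply it by $\lambda$ and round its entries to integers with error at most one, keeping the slices in $S$ equal to zero. This is $\mathcal G$.

Scaling the data scales $\mathcal X^{(l)}$ and $\mathcal W^{(l)}$ for $l\ge1$ and leaves $\mathcal Y^{(l)}$ unchanged. Unless stated otherwise, we analyze the run on $\mathcal G/\lambda$, for which
\begin{equation}\label{round}
M_k^{(0)}=B_k+O^*\Big(\frac{\eta a_{\min}}{10\Lambda}\Big).
\end{equation}

\subsection{Simplification of the iteration}

For a unit $v$, write $x_v,y_v,M_v$ for $x_{k(v)},y_{k(v)},M_{k(v)}$, and let $\phi_v=|(x_v)_2|^2/\|x_v\|^2$. Put $\nu_0=\kappa$ and $\nu_i=\kappa_{12}^2\kappa^{i-1}$ for $i\ge1$, so that $0<\nu_i\le\kappa^{i+1}$.

\begin{proposition}\label{network}
From every regular start, the iteration is well defined and $\|M_k^{(l)}(y_k^{(l)})^*\|/\|y_k^{(l)}\|$ is bounded away from zero. For every unit $v$, the vectors $x_v^{(1)}$ and $(y_v^{(1)})^*$ lie in $\mathcal C$ and have slope at most $2\eps$. For $l\ge1$ there are real numbers $d_v^{(l)}$ and $o_v^{(l)}$, the drive and the output of $v$, such that
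\begin{gather}
M_v^{(l)}=\ii a_v\big(U(1+d_v^{(l)})+O^*(\eps/5)\big),\qquad|d_v^{(l)}|\le0.1,\label{Mv}\\
0.9\phi_v^{(l)}-\eps\le o_v^{(l)}\le1.1\phi_v^{(l)}+\eps,\label{out}\\
d_v^{(l)}=b_v+\sum_{u\sim v}J_{vu}o_u^{(l)}+\sum_{i=0}^{l-1}\nu_io_v^{(l-i)}-(1+b_v)\kappa^l+O^*(4\eta).\label{drive}
\end{gather}
\end{proposition}

\begin{proof}
For units and batteries put $z_v=\zeta_{k(v)}/(\ii a_v)$. For a unit $v$ put
$$
c_v=\frac{F_{k(v)}}{\ii a_v},\qquad c_{v'}=h_v+\frac{F_{k(v')}}{\ii a_{v'}},
$$
with $F^{(0)}=0$. We prove the following bounds at each time $l\ge0$ by induction.
\begin{itemize}
\item $|F_k|\le2na_{\max}$ for all $k$.
\item $t(y_k)\le\Lambda$ at passive frequencies, and $t(y_k)\ge1/\Lambda$ at batteries.
\item $|c_{v'}-1|\le0.1$ and $|{\rm Im}\,c_v|\le0.11\eps$. Also $|c_v-1|\le0.1$ if $l\ge1$.
\end{itemize}
They hold at $l=0$. Assume that they hold up to time $l-1$.

\emph{Passive frequencies.} Here $M_k^{(l-1)}=A_ke_1e_1^\top+O^*(R)$ with $|A_k|\ge0.4A$. This matrix and its adjoint map a unit vector of slope at most $\Lambda$ to a vector whose first entry has modulus at least $A/(10\Lambda)$ and whose second entry has modulus at most $R$. Both new slopes are therefore at most $10\Lambda R/A\le1$, and (\ref{zeta}) gives
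\begin{equation}\label{passive}
|\zeta_k^{(l)}|\le10\Lambda R^2/A\le\eta a_{\min}/n .
\end{equation}

\emph{Batteries.} Here the matrix is $\ii a_{v'}\big(c_{v'}^{(l-1)}e_2e_2^\top+O^*(\eta/(10\Lambda))\big)$. The same computation, with the coordinates exchanged, shows that both new slopes are at least $2/\eta$. Hence
\begin{equation}\label{zb}
z_{v'}^{(l)}=c_{v'}^{(l-1)}+O^*(\eta).
\end{equation}

\emph{Units.} Here the matrix is $\ii a_v\big(U(c_v^{(l-1)})+O^*(\eta/(10\Lambda))\big)$. For $l=1$ we have $c_v^{(0)}=0$. Since $\eps\Lambda\le0.01$, each half-step maps a vector of slope at most $\Lambda$ to a vector $p$ with $p_2/p_1=\eps(1+O^*(0.02))$. This proves the claim about time $1$. For $l\ge2$, the smallest singular value of the matrix is at least $0.8a_v$. In both cases (\ref{zeta}) gives
\begin{equation}\label{zu}
z_v^{(l)}=\phi_v^{(l)}c_v^{(l-1)}+O^*(\eps/2+\eta).
\end{equation}
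Thus $|z_v|,|z_{v'}|\le1.2$ and $|{\rm Im}\,z_v|\le2\eps$. In particular $|F_k^{(l)}|\le\sum_j|\zeta_j^{(l)}|\le2na_{\max}$.

\emph{Coupling.} By conjugate symmetry, $\zeta_{-k(u)}=-\ii a_u\bar z_u$. So (\ref{feedback}), (\ref{Shat}), (\ref{adj}) and (\ref{passive}) give, at time $l$,
\begin{equation}\label{couple}
\begin{aligned}
c_v&=z_{v'}+\kappa z_v+\sum_{u\sim v}J_{vu}z_u^\natural+O^*(\eta),\\
c_{v'}&=h_v+\kappa z_{v'}+\kappa_{12}^2z_v+O^*(\eta).
\end{aligned}
\end{equation}
Here $z_u^\natural$ is $z_u$ for a positive edge and $\bar z_u$ for a negative edge. The second equation gives $|c_{v'}-1|\le0.1$. Together with (\ref{zb}) it is a linear recursion, whose solution is
\begin{equation}\label{battery}
z_{v'}^{(l)}=(1+b_v)(1-\kappa^l)+\sum_{i=1}^{l-1}\nu_iz_v^{(l-i)}+O^*(3\eta).
\end{equation}
Consequently
\begin{equation}\label{cv}
c_v^{(l)}=(1+b_v)(1-\kappa^l)+\sum_{u\sim v}J_{vu}z_u^{\natural(l)}+\sum_{i=0}^{l-1}\nu_iz_v^{(l-i)}+O^*(4\eta).
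\end{equation}
By (\ref{adm}), we get $|c_v^{(l)}-1|\le0.1$ and $|{\rm Im}\,c_v^{(l)}|\le(0.05+2\kappa)2\eps+4\eta\le0.11\eps$. This closes the induction.

The three cases above also give the lower bound on $\|M_ky_k^*\|/\|y_k\|$. Finally, put $d_v={\rm Re}\,c_v-1$ and $o_v={\rm Re}\,z_v$. Then (\ref{Mv}) follows from the bounds on $c_v$, and (\ref{drive}) is the real part of (\ref{cv}). Inequality (\ref{out}) follows from (\ref{zu}), where for $l=1$ we use $\phi_v^{(1)}\le4\eps^2$.
\end{proof}

Lemma \ref{power} now applies to every half-step of a unit after time $1$. A unit is \emph{on} at time $l$, or has value $1$, if $x_v^{(l)}$ and $y_v^{(l)}$ both have slope at least $\eps^{-1/2}$. It is \emph{off}, or has value $0$, if both slopes are at most $\eps^{1/2}$. It may be neither. All units are off at time $1$.

\begin{proposition}\label{switch}
Let $\beta\ge20\sqrt\eps$ and $l_1\ge1$, and suppose that $d_v^{(l)}\ge\beta$ for $l_1\le l<l_2$. Then $v$ is on during $[l_1+3\Delta/\beta,l_2]$. If it is on at time $l_1$, it is on during $[l_1,l_2]$. The same statements hold with ``off'' when $d_v^{(l)}\le-\beta$.
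\end{proposition}

\begin{proof}
After one half-step the slope is at least $\eps/4$. It then grows by a factor of at least $1+\beta/2$ per half-step until it reaches $\eps^{-1/2}$, and it stays at or above that level. Since $\beta\le0.1$, this takes at most $2+4.2\Delta/\beta\le6\Delta/\beta-1$ half-steps in all. The other case is symmetric.
\end{proof}

\begin{remark}\label{rules}
\rm We shall use two consequences repeatedly.

(1) By (\ref{out}), always $-\eps\le o_v\le1.2$. If $v$ is on then $o_v\ge0.8$, and if it is off then $o_v\le3\eps$. Hence, when we bound (\ref{drive}) for $l\ge\Delta$, the following simplifications cost at most $\eps$ in total: dropping the last two terms, dropping the terms with $i\ge\Delta$, treating outputs of off units as zero, and treating all outputs as nonnegative. For upper bounds this is valid for all $l\ge1$.

(2) If $|d_v^{(l)}|\ge\eps$, then in the run on $\mathcal G$ every tensor within $1$ of $\mathcal W^{(l)}$ has reading $1$ at $k(v)$ exactly when $d_v^{(l)}>0$. Indeed, the linear form equals $\lambda a_v(d_v^{(l)}+O^*(0.4\eps))$ at $\mathcal W^{(l)}$, and $0.6\lambda a_v\eps>8n$.
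\end{remark}

\section{Lower bounds for the completion algorithm}\label{Lower}

\subsection{Sweeps on data of polynomial magnitude}

\begin{theorem}\label{ThA}
Fix rational $\rho_1,\rho_2,\mu\ge0$. From a Boolean circuit and its input, one can compute in NC a $2\times2\times n$ instance with integer entries of magnitude $n^{O(1)}$, and a frequency $k$, with the following property. For every regular start and every $l\ge n$, the reading at $k$ of every tensor within $1$ of $\mathcal W^{(l)}$ is the value of the circuit. In particular, computing the $n$th iterate of (\ref{sweep}) to within $1$ is P-hard.
\end{theorem}

\begin{proof}
We may assume that the circuit is monotone, with fan-in and fan-out at most two. Create a unit for each gate, with a threshold $\theta_v$. The threshold is $0$ for a true input, $1$ for a false input or an OR gate, and $2$ for an AND gate. Replace each wire from $u$ to $v$ by three units $r_1,r_2,r_3$ with thresholds $1,1,2$, and the edges
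$$
ur_1,\quad ur_2,\quad r_1r_3,\quad r_2r_3,\quad r_3v .
$$
The maximum degree is at most six.

Let $V_1$ consist of the true gates and the units of the wires that leave them. Each $v\notin V_1$ has at most $\theta_v-1$ neighbors in $V_1$. The topological order of the circuit gives an order on $V_1$ in which each $v$ has at least $\theta_v$ earlier neighbors.

Take all signs positive, $a_v=1$ and $b_v=(1/2-\theta_v)g$. Let $\eps$ be the largest power of two not exceeding $n^{-3}$. Then (\ref{adm}) holds, $g/20\ge20\sqrt\eps$, and the data have magnitude $n^{O(1)}$. By the facts in Section \ref{Prelim}, the construction is in NC.

If all units outside $V_1$ have been off up to time $l$, each of them has
$$
d_v^{(l)}\le(1/2-\theta_v)g+1.22(\theta_v-1)g+\eps\le-g/20 .
$$
By Proposition \ref{switch} and induction, they are off forever. If $v\in V_1$, $l\ge\Delta$, and the earlier units of $V_1$ are on, then
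$$
d_v^{(l)}\ge(1/2-\theta_v)g+0.8\theta_vg-\eps\ge g/20 .
$$
So all units of $V_1$ are on from time $\Delta+N\lceil60\Delta/g\rceil$ onward. This time is at most $n$ for large $P_0$, because $N\le\sqrt P$, $\Delta=O(\log P)$ and $1/g=n/(\gamma P)$. Apply Remark \ref{rules}(2) to the output gate.
\end{proof}

\subsection{Gates and the minimizers of the model}\label{Gates}

From now on $\Delta=n$, so $\eps=2^{-n}$. The units are placed in layers numbered from $1$ to at most $N$, and every edge joins consecutive layers. Each unit has at most two \emph{inputs} in the preceding layer and at most two successors in the next. A unit in layer $j$ has amplitude $(100g)^j$. Then
\begin{equation}\label{Js}
0.01\le|J_{vu}|\le0.0101\ \text{ for an input }u,\qquad|J_{vu}|\le101g^2\le\kappa^2\ \text{ for a successor }u .
\end{equation}
All biases will have modulus at most $0.004$, so (\ref{adm}) holds. We have $n^{-N}\le a_{\min}\le a_{\max}\le n$, and the data have $O(n)$ bits per entry.

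An \emph{OR gate} has positive input edges and bias $-0.004$. A \emph{NOR gate} has negative input edges and bias $0.004$. With one input these are a \emph{buffer} and a negation, and with no input they are the constants $0$ and $1$. Conjunctions are built by De Morgan's law. Inserting buffers puts any acyclic network into the layered form above, with a polynomial increase in size.

Suppose that $l\ge\Delta$, and that some input of a gate is on or all its inputs are off. By (\ref{drive}) and (\ref{Js}),
\begin{equation}\label{gate}
d_v^{(l)}\ge\tfrac1{300}\ \text{ if the Boolean value of the gate is }1,\qquad d_v^{(l)}\le-\tfrac1{300}\ \text{ if it is }0 .
\end{equation}
This holds whatever the other units do. If the condition persists, the gate takes its Boolean value within $900\Delta$ sweeps and keeps it.

A feasible point of (\ref{model}) is a \emph{partial optimum} if $(\mathcal X,\mathcal Y)$ minimizes $f_0$ for the given $\mathcal W$, and $\mathcal W$ minimizes $f_0$ for the given $(\mathcal X,\mathcal Y)$. These are the two subproblems into which \cite{LYQX20} splits the model. Every global minimizer is a partial optimum. For $\mu>0$ a global minimizer exists, since $f_0$ is coercive in $(\mathcal X*\mathcal Y,\mathcal W)$ and the tensors of tubal rank at most one form a closed set.

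\begin{theorem}\label{ThB}
Fix rational $\rho_1,\rho_2\ge0$ and $\mu>0$. From a Boolean circuit and its input, one can compute in NC a $2\times2\times n$ instance with integer entries of $O(n)$ bits, a frequency $k$ and an accuracy $\delta>0$, such that every partial optimum $(\mathcal X_\star,\mathcal Y_\star,\mathcal W_\star)$ has the following properties.

(1) For every regular start and every $l\ge n^2$, the iterate $\mathcal W^{(l)}$ is within $\delta$ of $\mathcal W_\star$.

(2) The reading at $k$ of every tensor within $\delta$ of $\mathcal W_\star$ is the value of the circuit.

\noindent Thus TCTF2R finds the global minimizers of these instances to accuracy $\delta$ in $n^2$ sweeps, and finding even a partial optimum to this accuracy is P-hard.
\end{theorem}

\begin{proof}
Realize the circuit by a layered network of gates. Let $k$ be the frequency of the output gate and let $\delta=\lambda a_{\min}/(10^4n)$. We work with $\mathcal G/\lambda$.

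At a partial optimum, (\ref{obj}) shows that $x_jy_j$ is a best rank-one approximation of $M_j$ for every frequency $j$. So (\ref{zeta}) holds without time indices, with $x$ a dominant left singular vector. Equation (\ref{feedback}) also holds. We first recover the estimates of Proposition \ref{network}.

Since $|\zeta_j|\le\|M_je_2\|\le3a_{\max}+|F_j|$ and $\|F\|\le\gamma\|\zeta\|$ with $\gamma<1$, we have $\|F\|\le3\sqrt n\,a_{\max}/(1-\gamma)$. For large $P_0$, a passive slice is therefore again $A_je_1e_1^\top+O^*(R)$. The second entry of its dominant unit left singular vector has modulus at most $R/(0.4A-R)$. So (\ref{passive}) holds, and with it (\ref{couple}).

Equation (\ref{zu}) is valid for any $x_v\ne0$, and $|z_{v'}|\le|c_{v'}|+\eta$. Let $Z$ and $Z'$ be the largest values of $|z_v|$ and $|z_{v'}|$. Then (\ref{couple}) gives
$$
Z'\le1.05+\kappa Z'+\kappa^2Z+2\eta,\qquad Z\le Z'+(0.05+\kappa)Z+\eps,
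$$
so $Z,Z'\le1.2$. Hence $|c_{v'}-1|\le0.1$. The dominant unit vector of a battery then has first entry $O^*(\eta)$, which gives (\ref{zb}). Solving for $z_{v'}$, we obtain
\begin{equation}\label{static}
\begin{aligned}
z_{v'}&=1+b_v+\sum_{i\ge1}\nu_iz_v+O^*(3\eta),\\
c_v&=1+b_v+\sum_{u\sim v}J_{vu}z_u^\natural+\sum_{i\ge0}\nu_iz_v+O^*(4\eta).
\end{aligned}
\end{equation}
The largest value $Z''$ of $|{\rm Im}\,z_v|$ satisfies $Z''\le(0.05+2\kappa)Z''+\eps$, so $Z''\le2\eps$. It follows that (\ref{Mv}), (\ref{out}) and (\ref{gate}) hold at the partial optimum.

Both $M_vM_v^*/a_v^2$ and $M_v^*M_v/a_v^2$ equal ${\rm diag}(1,(1+d_v)^2)+O^*(3\eps)$. If $|d_v|\ge1/300$, their dominant eigenvectors make an angle $O(\eps)$ with $e_2$ when $d_v>0$, and with $e_1$ when $d_v<0$. By induction on the layers, every gate has its Boolean value. On the scale of $\mathcal G$, the linear form of the reading at $k$ has the correct sign and modulus at least $\lambda a_{\min}/400>8n\delta$. This proves (2).

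In a run of the algorithm, all gates have the same Boolean values from time $l_0=\Delta+900\Delta N$ onward. Let $r_l=\max_v|z_v^{(l)}-z_v|\le3$, where $z_v$ belongs to the partial optimum. Subtracting (\ref{static}) from (\ref{cv}) and using (\ref{zu}) gives
$$
r_{l+1}\le0.05\,r_l+\sum_{i=0}^{l-1}\kappa^{i+1}r_{l-i}+6\eps\qquad(l\ge l_0).
$$
By induction, $r_l\le3\cdot2^{l_0-l}+12\eps$ for all $l\ge1$. For $l\ge n^2\ge l_0+\Delta$, this bound, (\ref{battery}), (\ref{static}) and (\ref{passive}) give $|\zeta_j^{(l)}-\zeta_j|=O(\eps a_{\max})$ at every frequency. By (\ref{entry}), on the scale of $\mathcal G$ the tensors $\mathcal W^{(l)}$ and $\mathcal W_\star$ are within $O(\lambda n2^{-n})$. This is less than $\delta$, because $a_{\min}\ge n^{-N}$ and $N\le n^{1/24}$.
\end{proof}

\subsection{Latches, timers and the output of the algorithm}

We keep the setting of Subsection \ref{Gates} and put $D=\lceil1000N\Delta/\kappa\rceil$. Say that the value of a Boolean expression is \emph{forced} if it follows by evaluating gate by gate, where one true argument settles a disjunction and one false argument settles a conjunction. By (\ref{gate}), if a value is forced during $[l_1,l_2]$ with $l_1\ge\Delta$, then the unit computing the expression has that value during $[l_1+D,l_2]$. This delay includes all inserted buffers.

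A \emph{latch} is a unit with bias $-\kappa/2$, a \emph{set} input joined by a positive edge, and a \emph{reset} input joined by a negative edge.

\begin{proposition}\label{latch}
At times $l\ge\Delta$, a latch behaves as follows. If set is on and reset is off for $D$ sweeps, it is on at the end of them, and it stays on as long as reset is off. If reset is on and set is off for $D$ sweeps, it is off at the end of them, and it stays off as long as set is off.
\end{proposition}

\begin{proof}
With one input on and the other off, the drive has the appropriate sign and modulus at least $1/300$. If the latch is on and reset is off, then $d_v\ge-\kappa/2+0.8\kappa-3\kappa^2-\eps\ge\kappa/4$. If the latch and set are off, then $d_v\le-\kappa/2+5\kappa^2+\eps\le-\kappa/4$. Apply Proposition \ref{switch}.
\end{proof}

A \emph{timer} of integer duration $T$, where
\begin{equation}\label{Trange}
D\le T\le10^{-5}\eps^{-1/2},
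\end{equation}
is a unit with bias $1/T$ and at most one input, joined by a negative edge. It has exactly one successor, a buffer, which we call its \emph{signal}. The next proposition shows that a timer waits for a long time, and that its signal then rises quickly.

\begin{proposition}\label{timer}
Suppose that the input of a timer is on during $[l_0-D,l_0]$, or that it has no input and $l_0=1$.

(1) The timer and its signal are off during $[l_0,l_0+T]$.

(2) Suppose also that the input is off or absent during $[l_1,l_2]$, where $\Delta\le l_1<l_0+T$ and $l_2\ge l_0+7\Delta T$. Then there is a firing time $\tau\in(l_0+T,\,l_0+7\Delta T]$ such that the signal is off during $[l_0,\tau]$ and on during $[\tau+D,l_2]$.
\end{proposition}

\begin{proof}
While the input is on, the drive of the timer is at most $-1/300$. So the timer is off after $900\Delta$ sweeps and its signal is off after $1800\Delta$ sweeps. By Lemma \ref{power}(2), the slope obeys $t'\le(1-1/600)t+3\eps$. Hence at time $l_0$ the timer has been off for at least $\Delta$ sweeps, and its slope satisfies $t_0\le2000\eps\le T\eps$. If there is no input and $l_0=1$, both units are off, there is no earlier history, and $t_0\le2\eps$.

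As long as both units remain off, Remark \ref{rules}(1) bounds the drive of the timer by $1/T+\eps$, whatever its input does. So $t'\le(1+2/T)t+3\eps$, and after $j\le2T$ half-steps
\begin{equation}\label{slow}
t\le e^4(t_0+3j\eps)\le385\,T\eps\le\sqrt\eps .
\end{equation}
The signal stays off while the timer is off. Induction on the time proves (1).

During $[l_1,l_2]$, the drive of the timer satisfies
\begin{equation}\label{up}
d_v\ge1/T+\kappa\max\{o_v,0\}-\eps\ge1/(2T).
\end{equation}
So $\min\{t,\eps^{-1/2}\}$ does not decrease along the half-steps, and the timer is on by time $l_1+6\Delta T\le l_0+7\Delta T$. Let $\tau$ be the first time after $l_0$ with $\phi_v\ge1/4$. By (1), $\tau>l_0+T$.

During $[l_0,\tau)$ we have $o_v\le0.28$. The drive of the signal is then at most $-1/1000$, so the signal is off up to time $\tau$. During $[\tau,l_2]$ we have $\phi_v\ge1/4$, so $o_v\ge0.2$, and $d_v\ge\kappa/5$ by (\ref{up}). The timer is therefore on from time $\tau+\lceil15\Delta/\kappa\rceil$, and its signal is on $900\Delta$ sweeps later. The total delay is at most $D$.
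\end{proof}

We now evaluate a quantified sentence with $m$ variables, where $m$ is even. Define
$$
\Psi_{m+1}=\psi,\qquad\Psi_i(\alpha)=\neg\big(\Psi_{i+1}(\alpha,0)\vee\Psi_{i+1}(\alpha,1)\big),\quad\alpha\in\{0,1\}^{i-1}.
$$
Then $\Psi_1$ is the truth value of $\forall\alpha_1\exists\alpha_2\cdots\exists\alpha_m\,\psi$.

The network has one module for each variable. Module $i$ is controlled by a unit $\run_i$. It has four timers with input $\neg\run_i$, durations $T_{i1},\dots,T_{i4}$ and signals $\clk_{i1},\dots,\clk_{i4}$. It also has a latch $\mem_i$. The connections are
\begin{gather*}
\text{set of }\mem_i=\clk_{i1}\wedge\neg\clk_{i2}\wedge\val_{i+1},\qquad\text{reset of }\mem_i=\neg\run_i,\\
\run_{i+1}=\run_i\wedge(\neg\clk_{i3}\vee\clk_{i4}),\\
\val_i=\neg(\mem_i\vee\val_{i+1}),\qquad\val_{m+1}=\psi(\clk_{13},\dots,\clk_{m3}).
\end{gather*}
Thus $\clk_{i3}$ represents the variable $\alpha_i$. The module runs the next module with $\alpha_i=0$, stores the answer, and runs it again with $\alpha_i=1$.

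The unit $\run_1$ is the signal of a timer with no input and duration $T_0$. A final buffer, the \emph{answer unit}, has input $\val_1$. We add a separate timer with no input and duration $L_\star$, the \emph{guard}, whose purpose is to prevent early stopping. The network is acyclic and has polynomial size, so it can be layered. This fixes $N$, $n$ and $D$. The durations are
\begin{gather*}
L_{m+1}=(m+10)D,\qquad T_{i1}=2L_{i+1},\qquad T_{i,j+1}=10\Delta T_{ij},\qquad L_i=10\Delta T_{i4},\\
T_0=2L_1,\qquad L_\star=10\Delta T_0 .
\end{gather*}
They are all $n^{O(m)}$ with $m\le N\le n^{1/24}$, so (\ref{Trange}) holds for large $P_0$.

\begin{proposition}\label{module}
Let $1\le i\le m+1$ and $l_0\ge L_i+\Delta$. Suppose that $\run_i$ is off during $[l_0-L_i,l_0]$ and on during $[l_0+iD,l_2]$. Suppose also that, for each $j<i$, the unit $\clk_{j3}$ has the constant value $\alpha_j$ during $[l_0,l_2]$. Then $\val_i$ has the value $\Psi_i(\alpha)$ during $[l_0+L_i,l_2]$.
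\end{proposition}

\begin{proof}
We use downward induction on $i$. For $i=m+1$ the value is forced during $[l_0,l_2]$. Let $i\le m$. We may assume that $l_2\ge l_0+L_i$.

The inputs $\neg\run_i$ of the timers and the latch are on during $[l_0-L_i+D,l_0]$ and off during $[l_0+(i+1)D,l_2]$. By Proposition \ref{timer}, there are firing times $\tau_1,\dots,\tau_4$ such that $\clk_{ij}$ is off during $[l_0-3D,\tau_j]$ and on during $[\tau_j+D,l_2]$. By the choice of the durations, consecutive terms of
$$
l_0<\tau_1<\tau_2<\tau_3<\tau_4<l_0+L_i
$$
differ by at least $2L_{i+1}$. The set input is off during $[l_0-2D,\tau_1]$, because $\clk_{i1}$ is off. So $\mem_i$ is off at time $l_0$.

\emph{First call.} The unit $\run_{i+1}$ is off during $[l_0-L_{i+1},l_0]$ and on during $[l_0+(i+1)D,\tau_3]$, and $\clk_{i3}$ is off during $[l_0,\tau_3]$. By induction, $\val_{i+1}$ has the value $\Psi_{i+1}(\alpha,0)$ during $[l_0+L_{i+1},\tau_3]$.

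\emph{Storage.} If this value is $1$, the set input is on during $[\tau_1+2D,\tau_2]$. Then $\mem_i$ turns on and stays on until $l_2$. If the value is $0$, the set input is off during each of the intervals
$$
[l_0,\tau_1],\qquad[l_0+L_{i+1}+D,\tau_3],\qquad[\tau_2+2D,l_2],
$$
because of $\clk_{i1}$, $\val_{i+1}$ and $\clk_{i2}$, respectively. These intervals cover $[l_0,l_2]$, so $\mem_i$ stays off. In both cases $\mem_i$ has the value $\Psi_{i+1}(\alpha,0)$ during $[\tau_2,l_2]$.

\emph{Second call.} The unit $\run_{i+1}$ is off during $[\tau_3+2D,\tau_4]$, which contains $[\tau_4-L_{i+1},\tau_4]$. It is on during $[\tau_4+2D,l_2]$, and $\clk_{i3}$ is on during $[\tau_4,l_2]$. By induction with $\tau_4$ in place of $l_0$, the unit $\val_{i+1}$ has the value $\Psi_{i+1}(\alpha,1)$ during $[\tau_4+L_{i+1},l_2]$. Hence $\val_i$ has the value $\Psi_i(\alpha)$ from time $\tau_4+L_{i+1}+D\le l_0+L_i$ until $l_2$.
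\end{proof}

\begin{proposition}\label{stop}
In the run on $\mathcal G$ from a regular start, the stopping test fails in each of the first $L_\star$ sweeps, and it is met after finitely many sweeps.
\end{proposition}

\begin{proof}
In the first sweep, $F_{k(v)}$ changes by at least $0.9\lambda a_v$ for any unit $v$. So $\|\mathcal W^{(1)}-\mathcal W^{(0)}\|_F\ge0.9\lambda a_v/\sqrt n>1$.

Let $v$ be the guard and let $1\le l<L_\star$. Consider either half-step $p\mapsto p'$ between the times $l$ and $l+1$, and put $\xi=p_2/p_1$ and $\xi'=p_2'/p_1'$. By (\ref{slow}), $|\xi|\le\min\{440\,l\eps,\sqrt\eps\}$. By (\ref{Mv}),
$$
\xi'=\eps+(1+d_v^{(l)})\xi+O^*(\eps/4).
$$
Moreover, ${\rm Re}\,\xi>0$, and $d_v^{(l)}\ge-2\kappa^l$ by (\ref{drive}). Therefore ${\rm Re}\,\xi'\ge{\rm Re}\,\xi+\eps/2$. So the ratios of the entries of $x_v$ and of $y_v$ both change by at least $\eps$ in this sweep, and each vector turns through an angle whose sine is at least $\eps/2$. Since $\|x_v^{(l+1)}\|\,\|y_v^{(l+1)}\|\ge0.8\lambda a_v$, we get
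$$
\|\tilde X_{k(v)}^{(l+1)}-\tilde X_{k(v)}^{(l)}\|\ \|\tilde Y_{k(v)}^{(l+1)}-\tilde Y_{k(v)}^{(l)}\|\ge\frac{\lambda a_v\eps^2}{5\sqrt{1+2\rho_1}}>2 .
$$
Thus the test fails.

For the second claim, note that each update minimizes a convex quadratic and that $f_0\ge0$. By (\ref{obj}), for every $k$ the three sequences
$$
\|x_k^{(l+1)}-x_k^{(l)}\|\,\|y_k^{(l)}\|,\qquad\|x_k^{(l+1)}\|\,\|y_k^{(l+1)}-y_k^{(l)}\|,\qquad\|\mathcal W^{(l+1)}-\mathcal W^{(l)}\|_F
$$
are square summable. By Proposition \ref{network}, $\|x_k^{(l+1)}\|\,\|y_k^{(l)}\|$ is bounded away from zero. So $\|y_k^{(l+1)}-y_k^{(l)}\|/\|y_k^{(l)}\|$ is square summable too. By (\ref{xy}), $y_k^{(l+1)}-y_k^{(l)}$ is orthogonal to $y_k^{(l)}$. Hence $\|y_k^{(l)}\|$ is nondecreasing and bounded. It follows that the changes of $x_k$, $y_k$ and $\mathcal W$ all tend to zero.
\end{proof}

\begin{theorem}\label{ThC}
Fix rational $\rho_1,\rho_2,\mu\ge0$. From a quantified Boolean sentence, one can compute in polynomial time a $2\times2\times n$ instance with integer entries of $O(n)$ bits, and a frequency $k$, with the following property. From every regular start, the iteration (\ref{sweep}) with the stopping test terminates, and the reading at $k$ of every tensor within $1$ of the returned tensor $\mathcal W$ is the truth value of the sentence. In particular, computing the output of TCTF2R to within $1$ is PSPACE-hard.
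\end{theorem}

\begin{proof}
Use the network above, and let $k$ be the frequency of the answer unit. By Proposition \ref{timer}, $\run_1$ is off during $[1,\tau]$ and on at all times from $\tau+D$, where $T_0<\tau\le1+7\Delta T_0$. Proposition \ref{module}, with $l_0=\tau$ and $l_2$ arbitrary, shows that $\val_1$ has the value $\Psi_1$ at all times from $\tau+L_1$. Since $\tau+L_1+D\le L_\star$, the answer unit satisfies (\ref{gate}) with the value $\Psi_1$ for all $l\ge L_\star$. By Proposition \ref{stop}, the algorithm returns $\mathcal W^{(l)}$ for some $l>L_\star$. Remark \ref{rules}(2) completes the proof.
\end{proof}

\begin{remark}
\rm Whether the optimal value of (\ref{model}) is below a given rational number is an existential sentence over the reals, so it can be decided in PSPACE \cite{C88}. By Theorem \ref{ThC}, predicting the output of TCTF2R at rank one on $2\times2\times n$ tensors is therefore at least as hard as this global question for tensors of any size and any rank.
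\end{remark}

\section{Conclusion}\label{Concl}

The Fourier slices in TCTF2R are independent within a sweep, but the missing entries let them exchange information between sweeps. We showed that this exchange can carry out general computation, already for $2\times2$ slices, tubal rank one and one incomplete tube. Unless ${\rm NC}={\rm P}$, the logarithmic depth of one sweep does not extend to polylogarithmic depth for a polynomial number of sweeps. For $\mu>0$, the same obstacle applies to every method that matches the accuracy of TCTF2R on the model. Unless ${\rm P}={\rm PSPACE}$, no polynomial-time algorithm reproduces its final output.

These are worst-case results. The instances have signed data and a structured missing set, and they do not rule out fast parallel recovery for typical traffic data. Theorems \ref{ThA} and \ref{ThC} concern exact line search at a fixed rank. We leave open whether they hold for other step-size rules, and whether Theorem \ref{ThB} holds for data of polynomial magnitude.

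\end{document}
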